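\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\sign}{\operatorname{sign}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Provably efficient apprenticeship learning\\ without function approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study apprenticeship learning in Markov decision processes that are too large to enumerate. Efficient methods for this problem rely on a given class of policies, value functions or occupancy measures, and inherit its approximation error. We show that no such class is needed if the learner can simulate transitions and evaluate their probabilities. Our algorithm clips the transition law at a measure built from the demonstrations, and solves the resulting convex program in polynomial time, independently of the number of states. From $O(\kappa/\varepsilon^2)$ demonstrations of any expert, even a history-dependent one, it returns a stationary policy whose normalized state occupancy is within $\varepsilon$ of the expert's in expected $\ell_1$-distance. Here $\kappa$ is the mass of any measure, unknown to the learner, that dominates the next-state laws used by the expert. The bound has no horizon factor, and nothing is assumed about the rest of the model. A smoothed version of $\kappa$ is also necessary, for every family of next-state laws. In particular, for $D$ interacting components with independent noise, the optimal number of demonstrations is $e^{DC+o(D)}$, where $C$ is the Shannon capacity of the noise. With too few demonstrations, or with a simulator alone, the problem requires exponential time.
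\end{abstract}

\section{Introduction}

In apprenticeship learning (AL), a learner watches an expert control a Markov decision process (MDP) and must perform about as well under a cost that is never revealed. One hopes that watching the expert makes this easier than solving the MDP. For large problems, the hope is a method that runs in polynomial time whatever the number of states, whose errors do not compound over the horizon $H$, and which does not need a parametric form of the solution in advance.

Behavior cloning treats AL as supervised learning, and its errors can compound \cite{RGB11,RYJR20}. Foster, Block and Misra \cite{FBM24} remove the compounding when the expert is a stationary policy from a known class of small complexity. Moulin, Neu and Viano \cite{MNV25} allow arbitrary experts and need no access to the dynamics. They assume instead a class containing the action-value function of every policy that the learner may use. With $d$ linear features, they reach normalized error $\varepsilon$ from $\tilde O(dH^2/\varepsilon^2)$ independent expert samples. Viano et al.\ \cite{V26} weaken this requirement by querying the expert interactively.

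Inverse reinforcement learning \cite{AN04,SS07} needs neither class and has no compounding, but it repeatedly solves the MDP. In a general large MDP this takes time exponential in $H$ \cite{KMN02}. Swamy et al.\ \cite{SCBW23} avoid that cost by resetting to demonstrated states. They require a policy class containing the expert, and they show that the errors of their methods compound quadratically.

A third approach is the convex program over occupancy measures of Syed, Bowling and Schapire \cite{SBS08}. Kamoutsi, Banjac and Lygeros \cite{KBL19}, building on \cite{ABM14}, restrict it to the span of given feature vectors and minimize a penalized objective by sampling columns of the transition matrix. Their guarantee is informative when the span contains a good, nearly feasible point. Their later method \cite{KBL21} works with a simulator and uses value features as well. Neither work provides the features.

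In this work we show that the demonstrations can take the place of the features. Let $G$ be the sum of the next-state laws along the demonstrations. We replace each transition probability $P(y|x,a)$ by $\min\{P(y|x,a),G(y)\}$ and solve the convex program of this clipped model. Our results are as follows.
\begin{itemize}[leftmargin=*]
\item Suppose that the next-state laws met by the expert are dominated by some measure of mass $\kappa$, except with probability $\delta$ per demonstration. From $m$ demonstrations, a polynomial-time algorithm attains normalized error $O(\sqrt{\kappa/m}+\delta)$ for all bounded state costs at once. A similar bound holds for the objective of \cite{KBL19} (Theorem~\ref{thm:main}). If the dynamics must be learned from a model class, the number of demonstrations is unchanged (Corollary~\ref{cor:model}).
\item For every family of next-state laws, such a dominating measure is necessary for imitation from few demonstrations (Theorem~\ref{thm:converse}). For systems with many noisy components, this identifies the exponent of the curse of dimensionality as a channel capacity (Corollary~\ref{cor:capacity}).
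\item The condition does not make the MDP easy. Without enough demonstrations, or without the values of the transition probabilities, exponentially many oracle calls are needed (Theorem~\ref{thm:hard}).
\end{itemize}

The closest algorithms are the random grid of Rust \cite{Rust97} and the stochastic mesh \cite{BG04,BSZ24}, from which we take the use of likelihood ratios against an averaged transition density. They are planning methods, and their guarantees control the densities throughout the model. Our condition is a smoothed, single-policy form of pushforward coverability \cite{XJ21,AFK24}. A condition of this kind is combined with resets and a policy class in \cite{KLS25}. Discarding unsupported transitions is a familiar form of pessimism \cite{KRNJ20}. The policy update comes from \cite{EKM09}, and it is paired with a best-responding cost as in \cite{SCBW23,MNV25}. The appearance of capacity parallels channel resolvability \cite{HV93}.

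The main new step is Lemma~\ref{lem:key}. It shows that the clipped model contains a good apprentice even when it does not yet support the expert's own policy. To our knowledge, it yields the first polynomial-time guarantee for AL in large MDPs with no function class, no restriction on the dynamics away from the expert, and no bound on the number of states that the expert visits. All our bounds are in expectation, and we have not optimized the degree of the running time.

\textbf{Notation.} Inequalities, minima and signs of vectors are taken entrywise, and $[u]_+=\max\{u,0\}$. The $i$-th unit vector is $e_i$. For a matrix, $\norm{\cdot}_\infty$ is the largest $\ell_1$-norm of a row. The set of probability vectors on $X$ is $\mathcal P(X)$. Logarithms are natural.

\section{Preliminaries}

We work with a finite MDP $(\X,\A,P,\gamma,\nu_0)$ with $|\A|\ge2$ and $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$ and $z=(x,a)$. As in \cite{KBL19}, $P$ is the matrix with rows $P(\cdot|z)$, and $B$ is the matrix with $(B^\top\mu)(x)=\sum_a\mu(x,a)$. The set of stationary Markov policies is $\Pi_0$.

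An \emph{episode} of a policy $\pi$ is a trajectory that starts from $x_0\sim\nu_0$ and, after each step, stops with probability $1-\gamma$. Its expected length is $H$. Its expected vector of visit counts is the occupancy measure $\mu^\pi$, and the discounted cost of $\pi$ under $c$ is $\ip{\mu^\pi}{c}$. For every policy, history-dependent or not, $\mu^\pi$ belongs to
\[
\F=\{\mu\ge0\mid B^\top\mu=\nu_0+\gamma P^\top\mu\}.
\]
Conversely, every $\mu\in\F$ is the occupancy measure of the policy $\pi_\mu(a|x)\propto\mu(x,a)$ \cite{SBS08}.

\section{Apprenticeship Learning Framework}

\subsection{Problem statement}

The learner receives $m$ independent episodes of an arbitrary, possibly history-dependent, expert. We write $\mu^E$ for the expert's occupancy measure and $\hat\mu^E$ for the average visit counts in the demonstrations.

Let $\Psi=[\psi_1|\dots|\psi_{n_c}]$ be a cost basis with $\norm{\psi_i}_\infty\le1$, and let $\lambda\in\{0,1\}$. The unknown cost has the form $c=\Psi w+\lambda Bf$ with $\norm w_\infty\le1$ and $\norm f_\infty\le1$. The largest excess cost of $\pi$ over this class is
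\[
\D(\pi)=\norm{\Psi^\top(\mu^\pi-\mu^E)}_1+\lambda\norm{B^\top(\mu^\pi-\mu^E)}_1 .
\]
For $\lambda=0$ this is the objective of \cite{KBL19}. For $\lambda=1$ and $n_c=0$, the cost is any bounded function of the state, and no features of any kind are involved. We assume $n_c+\lambda\ge1$ and set $b=\max\{1,\norm\Psi_\infty+\lambda\}\le n_c+1$.

\begin{assumption}[Access to the model]\label{ass}
At unit cost, the learner can
\begin{enumerate}[label=(A\arabic*),nosep]
\item evaluate an entry of $\Psi$;
\item sample from $\nu_0$ or from $P(\cdot|z)$;
\item evaluate an entry $\nu_0(y)$ or $P(y|z)$.
\end{enumerate}
The returned policy may use the same oracles.
\end{assumption}

The following notion replaces the number of states in our bounds. In an episode, let $p_t$ be the law from which $x_t$ is drawn, so that $p_0=\nu_0$ and $p_t=P(\cdot|z_{t-1})$.

\begin{definition}\label{def:env}
Let $g\in\R_+^{\X}$. Given an expert episode, declare each step $t$ independently to be an \emph{overflow} with probability $[1-g(x_t)/p_t(x_t)]_+$. We call $g$ a \emph{$(\kappa,\delta)$-envelope} if $\norm g_1\le\kappa$ and an episode contains an overflow with probability at most $\delta$.
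\end{definition}

We say that the expert \emph{uses} $\nu_0$ and the rows $P(\cdot|z)$ with $\mu^E(z)>0$. Given the past, step $t$ overflows with probability $\norm{[p_t-g]_+}_1$. Hence $g$ is a $(\norm g_1,\delta)$-envelope whenever
\begin{equation}\label{eq:suff}
\norm{[p-g]_+}_1\le\delta/H\quad\text{for every law $p$ that the expert uses.}
\end{equation}

\begin{proposition}\label{prop:examples}
\begin{enumerate}[label=(\alph*),nosep]
\item If the expert visits at most $S$ states, there is an $(S,0)$-envelope.
\item If the laws that the expert uses span a space of dimension $d$, there is a $(d,0)$-envelope.
\item Suppose that each law that the expert uses is the image of a Gaussian $\mathcal N(v,I_D)$ under a fixed quantizer, and that the means $v$ lie in a union of $J$ balls of radius $\rho$. Then for each $\delta\in(0,1)$ there is a $(\kappa,\delta)$-envelope with $\kappa=J\exp\big(\rho^2/2+\rho\sqrt{2\log(H/\delta)}\big)$.
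\end{enumerate}
\end{proposition}

In (b) the learner knows no factorization, and $P$ may have full rank. In (c) the dimension does not appear, and the mean may be a discontinuous function of $(x,a)$. In both cases the demonstrations may never visit a state twice.

\subsection{The convex optimization view}

From the demonstrations we form
\[
G=m\nu_0+\sum_{z\text{ demonstrated}}P(\cdot|z),\qquad n=\norm G_1,\qquad P_G(y|z)=\min\{P(y|z),G(y)\},
\]
where pairs are counted with multiplicity. Thus $G$ is a sum of $n$ probability vectors, and $\E n=m(H+1)$. Under Assumption~\ref{ass} we can evaluate $G$ and sample from $G/n$.

A \emph{clipped episode} runs like an ordinary one, except that each sampled transition from $z$ to $y$ is accepted with probability $P_G(y|z)/P(y|z)$. If it is rejected, the episode is \emph{aborted} before visiting $y$. For $\pi\in\Pi_0$, let $\mu_G^\pi$ be the expected visit counts of a clipped episode. Then
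\begin{equation}\label{eq:clipflow}
\mu_G^\pi\le\mu^\pi,\qquad B^\top\mu_G^\pi=\nu_0+\gamma P_G^\top\mu_G^\pi .
\end{equation}
We consider the convex program $\min_{\mu\in\F_G}\Ls(\mu)$, where
\begin{align*}
\F_G&=\{\mu\ge0\mid B^\top\mu\le\nu_0+\gamma P_G^\top\mu\},\\
\Ls(\mu)&=\norm{\Psi^\top(\mu-\hat\mu^E)}_1+\lambda\norm{B^\top\mu-\nu_0-\gamma P^\top\hat\mu^E}_1+b\,(H-\mathbf 1^\top\mu).
\end{align*}
The second term uses a smoothed estimate of the expert's state occupancy, and the third charges for lost mass. Define the seminorm $\norm u_*=\norm{\Psi^\top u}_1+\lambda\gamma\norm{P^\top u}_1$, which is at most $b\norm u_1$.

\begin{lemma}\label{lem:surrogate}
Every $\pi\in\Pi_0$ satisfies $\D(\pi)\le\Ls(\mu_G^\pi)+\norm{\hat\mu^E-\mu^E}_*$. Moreover, the minimum of $\Ls$ over $\F_G$ is attained at $\mu_G^{\pi}$ for some $\pi\in\Pi_0$.
\end{lemma}

We must show that this minimum is small. Running the expert in the clipped model would lose a factor of $H$, as the following example shows. There are $M$ actions. From a home state, action $i$ leads with probability $1/H$ to a state $y_i$, and all other transitions lead home. The expert picks an action uniformly and repeats it. There is a $(1+M/H,0)$-envelope. Yet for $m\le M/2$, a clipped expert episode is aborted with probability at least $\gamma/4$. The next lemma constructs a better feasible point.

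\begin{lemma}\label{lem:key}
Suppose that there is a $(\kappa,\delta)$-envelope. Then there are random vectors $\bar\mu\in\F_G$ and $\xi\ge\bar\mu$, defined jointly with the demonstrations, such that
\[
\E\xi=\mu^E,\qquad \E\norm{\xi-\bar\mu}_1\le H\Big(\frac{2\kappa}m+\delta\Big),
\]
and, for every fixed $r\in\R^{\X\times\A}$,
\[
\E\ip{\xi-\hat\mu^E}{r}^2\le\frac{6H}m\norm r_\infty\ip{\mu^E}{|r|}.
\]
\end{lemma}

The proof runs a fictitious temporal-difference recursion along the demonstrations, with step sizes $\min\{p_t,g\}/(2g)$. One potential controls its bias, in the spirit of the analysis of real-time dynamic programming in \cite{EMGM19}. A second potential gives a law of total variance, in the spirit of \cite{AMK13}, which remains valid for history-dependent experts.

\section{Algorithm and main results}

Algorithm~\ref{alg} minimizes $\Ls$ by stochastic mirror ascent on the policy. All rows of $P_G$ are dominated by $G$. Therefore one rollout from a state drawn from $G/n$ gives a bounded, unbiased estimate of the action-value function at every pair simultaneously.

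\begin{algorithm}[h]
\caption{Apprenticeship learning with clipped flows.}\label{alg}
\begin{algorithmic}[1]
\State \textbf{given} demonstrations, cost basis $\Psi$, $\lambda\in\{0,1\}$, tolerance $\varepsilon\in(0,1)$
\State Set $T=\lceil64b^2H^2n\log|\A|/\varepsilon^2\rceil$, $N=\lceil32b(n_c+\lambda n)/\varepsilon^2\rceil$, $\eta=\frac1{2bH}\sqrt{\log|\A|/(nT)}$
\State Let $\pi_1$ be the uniform policy
\For{$k=1,\dots,T$}
\State Let $\tilde\mu_k$ be the average visit counts of $N$ clipped episodes of $\pi_k$
\State Set $w_k=\sign\big(\Psi^\top(\tilde\mu_k-\hat\mu^E)\big)$, $f_k=\sign(P_G^\top\tilde\mu_k-P^\top\hat\mu^E)$, $r_k=b\mathbf 1-\Psi w_k-\lambda Bf_k$
\State Draw $y_k\sim G/n$ and run one clipped episode of $\pi_k$ from $y_k$
\State Set $R_k=0$ if it is aborted, and otherwise $R_k=Hr_k(z)$, where $z$ is its last pair
\State Define $\hat Q_k(z)=r_k(z)+\gamma nR_k\,P_G(y_k|z)/G(y_k)$
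\State Define $\pi_{k+1}(a|x)\propto\pi_k(a|x)\exp\big(\eta\hat Q_k(x,a)\big)$
\EndFor
\State Return $\hat\pi$ drawn uniformly from $\pi_1,\dots,\pi_T$
\end{algorithmic}
\end{algorithm}

The vectors $f_k$, $r_k$ and $\hat Q_k$ are evaluated only where needed. Terms that depend on $x$ alone cancel in the update, so the policy is stored as
\begin{equation}\label{eq:policy}
\pi_k(a|x)\propto\exp\Big(\eta\sum_{j<k}\Big[\gamma nR_j\min\Big\{\frac{P(y_j|x,a)}{G(y_j)},1\Big\}-(\Psi w_j)(x,a)\Big]\Big).
\end{equation}

\begin{lemma}\label{lem:opt}
For any model and any fixed demonstrations, $\E\Ls(\mu_G^{\hat\pi})\le\min_{\F_G}\Ls+H\varepsilon$. The expected number of operations is $O\big(TNH(|\A|(T+n_c)+n)\big)$.
\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} returns a stationary policy $\hat\pi$ in expected time polynomial in $m$, $H$, $|\A|$, $n_c$ and $1/\varepsilon$, and independent of $|\X|$. For every MDP, every expert and every $(\kappa,\delta)$ for which an envelope exists,
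\begin{equation}\label{eq:main}
\frac{\E\,\D(\hat\pi)}{H}\le7b\Big(\frac\kappa m+\delta\Big)+4\sqrt{\frac{b(n_c+\lambda\kappa)}m}+\varepsilon .
\end{equation}
\end{theorem}

The algorithm is not told $g$, $\kappa$ or $\delta$. If $\delta\le\varepsilon/b$, then normalized error $O(\varepsilon)$ takes $O(b\kappa/\varepsilon+bn_c/\varepsilon^2)$ demonstrations for the objective of \cite{KBL19}, and $O(\kappa/\varepsilon^2)$ demonstrations for all bounded state costs. The transition probabilities may also come from a learned model.

\begin{corollary}\label{cor:model}
Drop (A3). Suppose instead that $(P,\nu_0)$ lies in a known finite class $\mathcal M$ of models, each of which can be sampled and evaluated. Then \eqref{eq:main}, with $2\varepsilon$ in place of $\varepsilon$, is attained by one maximum likelihood fit to $\mathrm{poly}(n,H,|\A|,b,1/\varepsilon)\log(2|\mathcal M|)$ simulated transitions, followed by Algorithm~\ref{alg} on the fitted model.
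\end{corollary}

We now turn to converses. For a finite family $\K\subset\mathcal P(\X)$, define
\[
\kappa_\delta(\K)=\min\{\norm g_1\mid g\ge0,\ \norm{[p-g]_+}_1\le\delta\text{ for all }p\in\K\}.
\]
Let $\mathcal R_m(\K)$ be the minimax value of $\E\norm{B^\top(\mu^{\hat\pi}-\mu^E)}_1/H$ over all MDPs with state space $\X$ and discount $\gamma$, and all experts that use only laws in $\K$. Here the learner knows the MDP, has unlimited time, and may return any policy.

\begin{theorem}\label{thm:converse}
For every family $\K$, every $\delta\in(0,1)$ and every integer $0\le k<\kappa_\delta(\K)$,
\[
\frac{\gamma\delta}{12}\min\Big\{1,\sqrt{\frac km}\Big\}\le\mathcal R_m(\K)\le4\delta+3\sqrt{\frac{\kappa_\delta(\K)}m}.
\]
Algorithm~\ref{alg} attains the error $7\delta+11\sqrt{\kappa_{\delta/H}(\K)/m}+\varepsilon$ in polynomial time.
\end{theorem}

Thus $\kappa_\delta(\K)$ demonstrations are necessary for error below $\gamma\delta/12$, and $\kappa_\delta(\K)/\delta^2$ suffice for error $7\delta$.

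As an application, consider a system with $D$ components. An arbitrary map sends $(x,a)$ to a nominal vector $(u_1,\dots,u_D)$, and the $i$-th component of the next state is drawn independently from $W(\cdot|u_i)$. Here $W$ is a fixed channel with finite alphabets. The corresponding family is $\K_D=\{W(\cdot|u_1)\otimes\dots\otimes W(\cdot|u_D)\}$.

\begin{corollary}\label{cor:capacity}
Let $W$ have Shannon capacity $C$. Fix $\gamma$ and $0<\varepsilon<\gamma/24$. The least $m\ge1$ with $\mathcal R_m(\K_D)\le\varepsilon$ is $e^{DC+o(D)}$. Algorithm~\ref{alg} attains error $\varepsilon$ with $e^{DC+o(D)}$ demonstrations.
\end{corollary}

Our last result shows that efficiency depends on both the demonstrations and (A3).

\begin{theorem}\label{thm:hard}
Let $1\le\ell\le H/2$ and $m\ge1$ be integers. Consider a learner that makes at most $|\A|^\ell/2-1$ oracle calls, including those made by its policy in the first $\ell$ steps. In each case below there is an instance with $n_c=1$, true cost $\psi_1$ and an optimal deterministic expert on which the expected excess cost is at least the stated amount.
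\begin{enumerate}[label=(\alph*),nosep]
\item The learner has (A1) and knows $P$ and $\nu_0$ entirely. For any integer $\kappa\ge\ell+2$, the instance has a $(\kappa,0)$-envelope and the amount is $\frac H8\min\{1,\frac{\kappa}{8\ell m}\}$. Alternatively, for any $\delta\in(0,1)$, it has a $(1,\delta)$-envelope and the amount is $H\delta/8$.
\item The learner knows $\Psi$ and has (A2) only. The instance has an $(\ell+1,0)$-envelope and the amount is $H/5$, however large $m$ is.
\end{enumerate}
\end{theorem}

With two actions and $\ell=\lfloor H/2\rfloor$, these lower bounds are exponential in the horizon. One can also fix $\ell$ above the degree of a given polynomial time bound and let $|\A|$ grow. Part (a) then shows that the terms $\kappa/m$ and $\delta$ in \eqref{eq:main} are necessary, up to constants depending on that degree, even for a single cost feature.

\appendix
\section{Proofs}

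\begin{proof}[Proof of Proposition~\ref{prop:examples}]
For (a), let $g$ be the indicator of the visited states.

For (b), we use a barycentric spanner \cite{AK08}. Among the laws used, choose $d$ whose determinant in their span is largest in absolute value. By Cramer's rule, every law used is a combination of these with coefficients in $[-1,1]$. Let $g$ be their sum.

For (c), let $v_1,\dots,v_J$ be the centers and put $L=\kappa/J$. If $\norm{v-v_j}_2=\rho'\le\rho$, then under $\mathcal N(v,I)$ the log-likelihood ratio against $\mathcal N(v_j,I)$ is Gaussian with mean $\rho'^2/2$ and variance $\rho'^2$. It exceeds $\log L$ with probability at most $\delta/H$. Hence the part of $\mathcal N(v,I)$ above $L\sum_j\mathcal N(v_j,I)$ has mass at most $\delta/H$. Quantizing both measures cannot increase this mass, so \eqref{eq:suff} holds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:surrogate}]
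The sum of the first two terms of $\Ls$ is $b$-Lipschitz in $\norm\cdot_1$. Hence $\mu\le\mu'$ implies $\Ls(\mu')\le\Ls(\mu)$. Since $B^\top\mu^E=\nu_0+\gamma P^\top\mu^E$ and $\mathbf 1^\top\mu^\pi=H$, the triangle inequality gives $\D(\pi)\le\Ls(\mu^\pi)+\norm{\hat\mu^E-\mu^E}_*$. The first claim follows from $\mu_G^\pi\le\mu^\pi$.

Next, let $\mu\in\F_G$ and $\pi=\pi_\mu$, and put $K(x,y)=\sum_a\pi(a|x)P_G(y|x,a)$. Then $B^\top\mu\le\nu_0+\gamma K^\top B^\top\mu$. Iterating gives $B^\top\mu\le\sum_t(\gamma K^\top)^t\nu_0=B^\top\mu_G^\pi$, so $\mu\le\mu_G^\pi$. Thus $\F_G$ is compact, and a minimizer $\mu$ can be replaced by $\mu_G^\pi\in\F_G$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $g$ be the envelope, and mark the overflows in the demonstrations as in Definition~\ref{def:env}. Cut each episode just after its first overflow, if it has one. List the remaining steps of all episodes in order as $s=1,\dots,S$. For step $s$, let
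\begin{itemize}[nosep]
\item $z_s=(x_s,a_s)$ be its pair, and $p_s$ the law from which $x_s$ was drawn;
\item $\iota_s\in\{0,1\}$ indicate that it is not an overflow;
\item $\chi_s\sim\mathrm{Bernoulli}(\gamma)$ be the coin that decides whether the uncut episode continues.
\end{itemize}
Step $s+1$ belongs to the same episode as step $s$ exactly when $\iota_s\chi_s=1$.

Write $\E_s$ for expectation given the listed steps before $s$, including their marks and coins. These determine whether $s\le S$. They also determine $p_s$ and the law $\sigma_s(\cdot|x)$ of the action that the expert would take if $x_s=x$. Put $p_s'=\min\{p_s,g\}$, and $P'(\cdot|z)=\min\{P(\cdot|z),g\}$ for every $z$. Given the past, the event $\{z_s=(x,a),\ \iota_s=1\}$ has probability $p_s'(x)\sigma_s(a|x)$.

\emph{Step 1: the recursion.} Let $\alpha_s(x)=p_s'(x)/(2g(x))\in[0,\frac12]$, with $0/0=0$. We define vectors $U_s(x)\in\R^{\X\times\A}$ by $U_0(x)=0$ and
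\begin{align}
U_s(x)&=(1-\alpha_s(x))\,U_{s-1}(x)+\alpha_s(x)\,W_s(x),\label{eq:U}\\
W_s(x)&=\sum_a\sigma_s(a|x)\Big[e_{(x,a)}+\gamma\sum_yP'(y|x,a)\,U_s(y)\Big].\label{eq:W}
\end{align}
Together these form a fixed-point equation for $U_s$. Its right side is a $\gamma/2$-contraction in the norm $\max_x\norm{U(x)}_1$. So $U_s$ is well defined, and it is determined by the steps before $s$.

\emph{Step 2: feasibility.} Let $\beta_0=0$ and $\beta_s=(1-\alpha_s)\beta_{s-1}+\alpha_s$. Then $0\le\beta_s\le1$ and $g\beta_s\le\sum_{j\le s}g\alpha_j\le G$. Hence, for all $z$ and $y$,
\begin{equation}\label{eq:dom}
P'(y|z)\,\beta_s(y)\le P_G(y|z).
\end{equation}
Write $\Delta=B^\top-\gamma P_G^\top$. We claim that, for all $x$,
\begin{equation}\label{eq:inv}
U_s(x)\ge0,\qquad\Delta U_s(x)\le\beta_s(x)\,e_x .
\end{equation}
This holds for $s=0$. Assume it for $s-1$, and insert into \eqref{eq:W} any table that satisfies \eqref{eq:inv} for $s$. The resulting $W(x)$ is nonnegative, and \eqref{eq:dom} gives
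\[
\Delta W(x)\le e_x+\gamma\sum_{a,y}\sigma_s(a|x)\big[P'(y|x,a)\beta_s(y)-P_G(y|x,a)\big]e_y\le e_x .
\]
So the right side of \eqref{eq:U} again satisfies \eqref{eq:inv}. The tables satisfying \eqref{eq:inv} therefore form a closed set that contains $0$ and is preserved by the contraction. This set contains the fixed point, which proves the claim.

Summing the coordinates in \eqref{eq:inv} gives $(1-\gamma)\norm{U_s(x)}_1\le1$, that is, $\norm{U_s(x)}_1\le H$. Define
\[
Y_s=\sum_xp_s'(x)\,U_{s-1}(x),\qquad\bar\mu=\frac1m\sum_{s\text{ starts an episode}}Y_s .
\]
At the start of an episode, $\Delta Y_s\le p_s'\le\nu_0$. Hence $\bar\mu\in\F_G$.

\emph{Step 3: bias.} Define
\[
\Lambda_s=2\sum_xg(x)\,U_s(x),\qquad Z_s=\iota_s\Big(e_{z_s}+\chi_s\sum_yP'(y|z_s)\,U_s(y)\Big).
\]
By \eqref{eq:W} and then \eqref{eq:U},
\[
\E_sZ_s=\sum_xp_s'(x)\,W_s(x)=Y_s+\Lambda_s-\Lambda_{s-1}.
\]
Let $M=\sum_{s\le S}(Z_s-\E_sZ_s)$. Its increments are bounded martingale differences and $\E S\le mH$. So $\E M=0$, and the increments are orthogonal in $L^2$.

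When $\iota_s\chi_s=1$, the inner sum in $Z_s$ equals $Y_{s+1}$. Telescoping therefore gives
\[
\sum_s\iota_se_{z_s}-m\bar\mu=\sum_s(Z_s-Y_s)=M+\Lambda_S .
\]
Set $\xi=\hat\mu^E-M/m$. Then $\E\xi=\mu^E$ and
\[
m(\xi-\bar\mu)=\Lambda_S+\Big(m\hat\mu^E-\sum_s\iota_se_{z_s}\Big).
\]
Both terms are nonnegative. The first has mass at most $2\kappa H$. The second counts the steps of each uncut episode from its first overflow onward, so its expected mass is at most $m\delta H$. This proves the bound on $\E\norm{\xi-\bar\mu}_1$.

\emph{Step 4: variance.} Fix $r$ and put $\rho=\norm r_\infty$. Define the scalars
\[
\zeta_s=\ip{Z_s}r,\qquad y_s=\ip{Y_s}r,\qquad u_s=\iota_s\ip{U_{s-1}(x_s)}r,\qquad w_s=\iota_s\ip{W_s(x_s)}r,
\]
and the potential $\Gamma_s=2\sum_xg(x)\ip{U_s(x)}r^2$. For real $u$, $w$ and $\alpha$,
\[
((1-\alpha)u+\alpha w)^2-u^2=\alpha\big[w^2-u^2-(1-\alpha)(w-u)^2\big].
\]
Since $2g\alpha_s=p_s'$ and $\alpha_s\le\frac12$, this gives
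\begin{equation}\label{eq:pot}
\Gamma_s-\Gamma_{s-1}\le\E_s\big[w_s^2-u_s^2-\tfrac12(w_s-u_s)^2\big].
\end{equation}
We have $\E_su_s=y_s$, and $w_s$ is the conditional mean of $\zeta_s$ given the past, $x_s$ and $\iota_s$. Using $(a+a')^2\le3a^2+\frac32a'^2$ and then \eqref{eq:pot}, we obtain
\begin{align*}
\E_s(\zeta_s-\E_s\zeta_s)^2&\le\E_s(\zeta_s-w_s)^2+\E_s(w_s-y_s)^2\\
&\le3\,\E_s\big[(\zeta_s-w_s)^2+(u_s-y_s)^2+\tfrac12(w_s-u_s)^2\big]\\
&=3\,\E_s\big[\zeta_s^2-w_s^2+u_s^2-y_s^2+\tfrac12(w_s-u_s)^2\big]\\
&\le3\big[\E_s\zeta_s^2-y_s^2-(\Gamma_s-\Gamma_{s-1})\big].
\end{align*}
Since $\Gamma_0=0\le\Gamma_S$, summing yields $\E\ip Mr^2\le3\,\E\sum_s(\zeta_s^2-y_s^2)$.

Finally, $\zeta_s=\iota_sr(z_s)+\iota_s\chi_sy_{s+1}$ with $|y_{s+1}|\le H\rho$, where we set $y_{S+1}=0$. Also $\sum_s\iota_s\chi_sy_{s+1}^2\le\sum_sy_s^2$. Therefore
\[
\E\sum_s(\zeta_s^2-y_s^2)\le\E\sum_s|r(z_s)|\,(\rho+2\chi_sH\rho)\le(1+2\gamma H)\,\rho\,m\ip{\mu^E}{|r|}.
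\]
As $1+2\gamma H\le2H$ and $\xi-\hat\mu^E=-M/m$, the proof is complete.
\end{proof}

The next lemma turns second-moment bounds into $\ell_1$ bounds.

\begin{lemma}\label{lem:conc}
Let $\xi,\xi'\ge0$ be random vectors with a common mean $\mu$, where $\norm\mu_1\le H$. Suppose that
\begin{equation}\label{eq:var}
\E\ip{\xi-\xi'}r^2\le vH\norm r_\infty\ip\mu{|r|}\qquad\text{for all }r.
\end{equation}
Then, for every substochastic kernel $K$ and every $g\in\R_+^\X$,
\begin{multline*}
\E\big[\norm{\Psi^\top(\xi-\xi')}_1+\lambda\gamma\norm{K^\top(\xi-\xi')}_1\big]\\
\le H\sqrt{vb(n_c+\lambda\norm g_1)}+2\lambda\gamma\sum_z\mu(z)\norm{[K(\cdot|z)-g]_+}_1 .
\end{multline*}
Condition \eqref{eq:var} holds with $v=2/N$ if $\xi'=\mu$ and $\xi$ is the average visit count of $N$ i.i.d.\ episodes, ordinary or clipped.
\end{lemma}

\begin{proof}
Split $K=\min\{K,g\}+[K-g]_+$. Since $\E|\xi-\xi'|\le2\mu$, the second part contributes at most the last term of the bound. The rest is at most $\sum_i\E|\ip{\xi-\xi'}{r_i}|$, where $r_i$ ranges over the $\psi_i$ and the vectors $\lambda\min\{K(y|\cdot),g(y)\}$ for $y\in\X$. These satisfy $\sum_i\norm{r_i}_\infty\le n_c+\lambda\norm g_1$ and $\sum_i\ip\mu{|r_i|}\le bH$. Now apply \eqref{eq:var} and the Cauchy--Schwarz inequality.

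For the last claim, the expected number of steps after any given step is at most $\gamma H$. Expanding the square over one episode gives $\E(\sum_tr(z_t))^2\le(1+2\gamma H)\norm r_\infty\ip\mu{|r|}$. Averaging divides the variance by $N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Let $\mu^\circ=\mu_G^{\pi^\circ}$ minimize $\Ls$, and put $\mu_k=\mu_G^{\pi_k}$. Define the affine function
\[
\Ls_k(\mu)=\ip{w_k}{\Psi^\top(\mu-\hat\mu^E)}+\lambda\ip{f_k}{B^\top\mu-\nu_0-\gamma P^\top\hat\mu^E}+b(H-\mathbf 1^\top\mu).
\]
Then $\Ls_k\le\Ls$, the gradient of $\Ls_k$ is $-r_k$, and $0\le r_k\le2b$.

By \eqref{eq:clipflow}, $B^\top\mu_k-\nu_0=\gamma P_G^\top\mu_k$. Any two vectors satisfy $\norm u_1\le\ip{\sign\tilde u}u+2\norm{u-\tilde u}_1$. Hence Lemma~\ref{lem:conc}, applied conditionally on $\pi_k$ with $K=P_G$ and $g=G$, gives
\[
\E[\Ls(\mu_k)-\Ls_k(\mu_k)]\le2H\sqrt{2b(n_c+\lambda n)/N}\le H\varepsilon/2 .
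\]
Since $\Ls_k(\mu^\circ)\le\Ls(\mu^\circ)$, it follows that
\begin{equation}\label{eq:gap}
\E\Ls(\mu_k)-\Ls(\mu^\circ)\le\E\ip{\mu^\circ-\mu_k}{r_k}+H\varepsilon/2 .
\end{equation}

Let $V_k(y)$ be the expected sum of $r_k$ over a clipped episode of $\pi_k$ from $y$. Let $Q_k=r_k+\gamma P_GV_k$, so that $0\le Q_k\le2bH$. By \eqref{eq:clipflow} and $\ip{\mu_k}{r_k}=\ip{\nu_0}{V_k}$,
\begin{equation}\label{eq:pdl}
\ip{\mu^\circ-\mu_k}{r_k}=\ip{\mu^\circ}{Q_k-BV_k}=\sum_x(B^\top\mu^\circ)(x)\,\ip{\pi^\circ(\cdot|x)-\pi_k(\cdot|x)}{Q_k(x,\cdot)}.
\end{equation}
An episode stops at each visited pair with probability $1/H$, so $R_k$ has conditional mean $V_k(y_k)$. Thus, given everything before $y_k$ is drawn, $\hat Q_k(z)$ has mean $Q_k(z)$ for every $z$. Moreover $0\le\hat Q_k\le2bHn$, so its second moment is at most $4b^2H^2n$. The choice of $T$ ensures $\eta\hat Q_k\le1$.

The standard analysis of exponential weights, which uses $e^t\le1+t+t^2$ on $[0,1]$, gives at every state $x$
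\[
\sum_k\ip{\pi^\circ(\cdot|x)-\pi_k(\cdot|x)}{\hat Q_k(x,\cdot)}\le\frac{\log|\A|}\eta+\eta\sum_{k,a}\pi_k(a|x)\hat Q_k(x,a)^2 .
\]
The right side has expectation at most $4bH\sqrt{nT\log|\A|}$. Since $\norm{\mu^\circ}_1\le H$, the expected average of \eqref{eq:pdl} over $k$ is at most $4bH^2\sqrt{n\log|\A|/T}\le H\varepsilon/2$. With \eqref{eq:gap}, this proves the first claim.

By \eqref{eq:policy}, a clipped step costs $O(|\A|(T+n_c)+n)$ operations, and an iteration takes $O(NH)$ steps in expectation. The vector $f_k$ is needed at one state only, at expected cost $O(NH+n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The running time follows from Lemma~\ref{lem:opt}, because $n-m$ is a sum of $m$ geometric variables with mean $H$. Lemmas~\ref{lem:surrogate} and~\ref{lem:opt} give, with $\bar\mu$ and $\xi$ from Lemma~\ref{lem:key},
\[
\E\D(\hat\pi)\le\E\Ls(\bar\mu)+\E\norm{\hat\mu^E-\mu^E}_*+H\varepsilon .
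\]
The vector $\nu_0+\gamma P^\top\bar\mu-B^\top\bar\mu$ is nonnegative and has mass $(H-\norm{\bar\mu}_1)/H$. Hence
\[
\Ls(\bar\mu)\le\norm{\bar\mu-\hat\mu^E}_*+2b(H-\norm{\bar\mu}_1)\le\norm{\xi-\hat\mu^E}_*+b\norm{\xi-\bar\mu}_1+2b(H-\norm{\bar\mu}_1).
\]
Since $\E\norm\xi_1=H$ and $\xi\ge\bar\mu\ge0$, we have $\E(H-\norm{\bar\mu}_1)=\E\norm{\xi-\bar\mu}_1$.

The quantity $\gamma\sum_z\mu^E(z)\norm{[P(\cdot|z)-g]_+}_1$ is the expected number of overflows after the first step of an episode. It is at most $H\delta$, the bound on the expected number of steps from the first overflow onward. Apply Lemma~\ref{lem:conc} with $K=P$ to the pair $(\xi,\hat\mu^E)$ with $v=6/m$, and to the pair $(\hat\mu^E,\mu^E)$ with $v=2/m$. This gives
\[
\frac{\E\D(\hat\pi)}H\le3b\Big(\frac{2\kappa}m+\delta\Big)+(\sqrt6+\sqrt2)\sqrt{\frac{b(n_c+\lambda\kappa)}m}+4\lambda\delta+\varepsilon,
\]
which implies \eqref{eq:main}.
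\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:model}]
Regard $\nu_0$ as the row of a dummy pair, and condition on the demonstrations. Let $\varrho$ be the equal mixture of two laws on pairs. The first is uniform on the $n$ pairs whose rows sum to $G$. The second draws $x\sim G/n$ and a uniform action. Both can be sampled under (A2).

Let $\tilde P$ be the maximum likelihood model for $N_0$ independent transitions with $z\sim\varrho$, and put $\zeta=\E_{z\sim\varrho}\norm{\tilde P(\cdot|z)-P(\cdot|z)}_1$. The standard guarantee for a finite class containing the truth \cite{AKKS20} states that $\zeta^2\le c_0\log(|\mathcal M|/\beta)/N_0$ with probability at least $1-\beta$, where $c_0$ is an absolute constant. Hence $\E\zeta=O(\sqrt{\log(2|\mathcal M|)/N_0})$.

Passing to the fitted model changes each of $G$, $\nu_0$ and $\nu_0+\gamma P^\top\hat\mu^E$ by at most $2n\zeta$ in $\norm\cdot_1$. It changes the row $P_G(\cdot|z)$ by at most $\epsilon_z=\norm{\tilde P(\cdot|z)-P(\cdot|z)}_1+2n\zeta$. By \eqref{eq:clipflow}, $\mu_G^\pi(x,a)\le HG(x)$ for every $\pi\in\Pi_0$. Subtracting the flow equations of the two clipped models shows that $\mu_G^\pi$ changes by at most
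\[
H\Big(2n\zeta+\sum_z\mu_G^\pi(z)\,\epsilon_z\Big)\le H\big(2n\zeta+2Hn|\A|\zeta+2Hn\zeta\big)\le6H^2n|\A|\zeta .
\]
So $\Ls(\mu_G^\pi)$ changes by at most $14bH^2n|\A|\zeta$, uniformly in $\pi$.

Apply Lemma~\ref{lem:opt} in the fitted model, and the second claim of Lemma~\ref{lem:surrogate} in both models. The conclusion of Lemma~\ref{lem:opt} then holds in the true model with the extra error $28bH^2n|\A|\,\E\zeta$. A number $N_0$ of the stated size makes this at most $H\varepsilon$, and the proof of Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Take $n_c=0$ and $\lambda=b=1$. For the upper bound, minimize $\norm{B^\top\mu-\nu_0-\gamma P^\top\hat\mu^E}_1$ over $\F$. Since $\mu^E\in\F$, the error is at most $2\norm{\hat\mu^E-\mu^E}_*$, and Lemma~\ref{lem:conc} gives the claim. The bound for Algorithm~\ref{alg} follows from \eqref{eq:suff} and \eqref{eq:main} if $\kappa_{\delta/H}(\K)\le m$, and is trivial otherwise.

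For the lower bound, assume $k\ge1$ and pick any $p_0\in\K$. For $j=1,\dots,k$, the vector $g_j=\max_{i<j}p_i$ has mass at most $k<\kappa_\delta(\K)$. So some $p_j\in\K$ satisfies $\norm{[p_j-g_j]_+}_1>\delta$. Summing over $j$ gives
\begin{equation}\label{eq:greedy}
\sum_y\Big(\max_{0\le j\le k}p_j(y)-p_0(y)\Big)>k\delta .
\end{equation}

Let $\A=\{0,\dots,k\}$, $\nu_0=p_0$ and $P(\cdot|x,j)=p_j$. Put $\tau=\frac13\min\{1,\sqrt{k/m}\}$, and draw $\omega$ uniformly from $\{-1,1\}^k$. In each episode the expert picks $j$ uniformly from $\{1,\dots,k\}$. It plays $j$ throughout with probability $(1+\tau\omega_j)/2$, and plays $0$ throughout otherwise. Then
\[
B^\top\mu^E=Hp_0+\gamma H\sum_{j=1}^k\frac{1+\tau\omega_j}{2k}\,(p_j-p_0).
\]
Flipping one sign $\omega_j$ changes the law of the demonstrations by at most $\frac mk\tau\log\frac{1+\tau}{1-\tau}\le\frac49$ in Kullback--Leibler divergence. By Pinsker's inequality, the change in total variation is at most $\frac12$.

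Fix a state $y$ with a positive summand in \eqref{eq:greedy}, and let $j$ attain the maximum. Flipping $\omega_j$ moves $(B^\top\mu^E)(y)$ by $\theta_y=\gamma H\tau(p_j(y)-p_0(y))/k$. Conditionally on the other signs, the two laws of the data have a common part of mass at least $\frac12$. So every estimate of this coordinate, including $(B^\top\mu^{\hat\pi})(y)$, has expected absolute error at least $\theta_y/4$. By \eqref{eq:greedy}, the sum over $y$ is at least $\gamma H\tau\delta/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:capacity}]
We use two classical facts \cite{CT06}. First, there is a law $q$ with $\mathrm{KL}(W(\cdot|u)\|q)\le C$ for all $u$. Second, for $\beta>0$ and large $D$, there are at least $e^{D(C-\beta)}$ input words with disjoint decoding sets, each having probability at least $3/4$ under its word.

By the first fact and Chebyshev's inequality, $g=e^{D(C+\beta)}q^{\otimes D}$ satisfies $\norm{[p-g]_+}_1=O(1/D)$ uniformly over $p\in\K_D$. So $\kappa_\delta(\K_D)\le e^{DC+o(D)}$ for every fixed $\delta>0$, and Theorem~\ref{thm:converse} gives both upper bounds.

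By the second fact, any $g$ that is admissible for $\delta=1/2$ has mass at least $1/4$ on each decoding set. So $\kappa_{1/2}(\K_D)\ge e^{DC-o(D)}$. For $m<\kappa_{1/2}(\K_D)$, Theorem~\ref{thm:converse} with $k=m$ gives $\mathcal R_m(\K_D)\ge\gamma/24>\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $Q$ bound the number of calls, so that $(Q+1)|\A|^{-\ell}\le\frac12$. Note that $\gamma^\ell\ge1-\ell/H\ge\frac12$. We draw a random instance and bound the average cost of one test trajectory of the returned policy. The expert's cost is zero throughout.

(a) We use copies of the tree of \cite{KMN02}. Take $M$ deterministic $|\A|$-ary trees of depth $\ell$ with absorbing leaves, and one further absorbing state. Each root has initial probability $p\le\min\{1/M,1/(2m)\}$, and the further state has the remaining probability. The cost is $1$ at every leaf except one uniformly random leaf per tree, and $0$ elsewhere. The expert walks to that leaf.

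With probability $Mp(1-p)^m\ge Mp/2$, the test trajectory starts in a tree that no demonstration entered. The special leaf of that tree is then uniform and independent of the demonstrations. The $Q$ calls and the leaf finally reached hit it with probability at most $(Q+1)|\A|^{-\ell}\le\frac12$. The expected cost is therefore at least $\gamma^\ell HMp/4\ge HMp/8$.

For the first claim, take $M=\lfloor(\kappa-1)/(\ell+1)\rfloor\ge\kappa/(4\ell)$ and the largest allowed $p$. The expert then visits at most $\kappa$ states. For the second claim, take $M=2m$ and $p=\delta/M$, and let $g$ be the indicator of the further state.

(b) Take layers $0,\dots,\ell-1$ of $2L$ states each, and two absorbing states, \emph{win} and \emph{lose}. The cost is the indicator of \emph{lose}. In each layer a uniformly random half of the states is good, and the rest are bad. Every state has an independent uniform key in $\A$.

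The initial state is uniform among the good states of layer $0$. From a good state, the key leads to a uniform good state of the next layer, or to \emph{win} from the last layer. Every other pair in the layers leads to a uniform bad state of the next layer, or to \emph{lose} from the last layer. The expert plays the keys. The vector equal to $1/L$ on good states and to $1$ on \emph{win} is an $(\ell+1,0)$-envelope.

At most $t=(m+1)\ell+2Q$ states in the layers are touched by the demonstrations, the calls, their answers and the test trajectory. Reveal whether a state is good only when it is first touched. A sampled state of either kind is untouched with probability at least $1-t/L$. By symmetry, it is then uniform among the untouched states of its layer. A state first touched as the argument of a call is good with probability $\frac12+O(t/L)$. Up to total variation $O(t^2/L)$, we may therefore assume that sampled states are always uniform among the untouched ones, and that states first touched as arguments are good according to independent fair coins.

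The sampled transitions within the layers then form a forest. Consider the tree rooted at the initial state of the test trajectory. It contains no demonstrated state. Its keys affect the learner's observations only through its terminal transitions, and such a transition yields \emph{win} exactly when all $\ell$ actions on its path equal the keys.

Run the learner with all these terminal answers replaced by \emph{lose}. This run is independent of those keys, so each of its at most $Q+1$ terminal paths matches them with probability $|\A|^{-\ell}$. It agrees with the real run until the first match. Hence the test trajectory wins with probability at most $\frac12+O(t^2/L)$, which is below $\frac35$ for large $L$. The expected cost is at least $\frac25\gamma^\ell H\ge H/5$.
\end{proof}

\end{document}
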